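\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\mathrm{err}}

\title{Non-Smooth Loss Minimization at the Primal-Dual Rate\\ without Dual Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal-dual methods train a linear predictor with a non-smooth loss and a non-smooth regularizer at the rate $O(1/T)$, while subgradient methods guarantee $O(1/\sqrt T)$. The difference is usually attributed to the access that primal-dual methods have to the dual form of the loss and to the data matrix. We show that this access is not needed. We give a randomized method that sees nothing but subgradients of the average loss, takes proximal steps on the regularizer, and converges at the rate $1/T^{1-o(1)}$. It stores $O(\sqrt{\log T})$ primal vectors and does $O(d)$ extra arithmetic per subgradient. The guarantee holds for every convex Lipschitz loss, on bounded data and on sub-Gaussian data with a bias term, and it depends on neither the dimension nor the number of examples. For sub-Gaussian data we prove a matching lower bound, which holds even for randomized methods that multiply by the data matrix. On this class the black-box model and the primal-dual model therefore have the same complexity, $\epsilon^{-1+o(1)}$.
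\end{abstract}

\section{Introduction}

Support vector machines, robust regression and quantile regression all minimize an average of non-smooth losses of a linear prediction, plus a regularizer that is often non-smooth too. There are two standard ways to do so. A \emph{black-box} method asks only for subgradients of the average loss, and its error after $T$ calls is $O(1/\sqrt T)$. A \emph{primal-dual} method writes the loss as a maximum of bilinear functions, keeps dual variables for every example, and multiplies by the data matrix and its transpose. The Pdprox method of \citet{yang} and the method of \citet{cp} reach $O(1/T)$ in this way, with linear memory and cheap iterations.

Is the second kind of access responsible for the faster rate? This is the accepted explanation, because $1/\sqrt T$ is optimal for black-box minimization of general Lipschitz convex functions. \citet{yang} compare Pdprox with full-gradient Pegasos in search of formal evidence that solving the minimax problem is better than solving the primal one. However, the functions that are hard for black-box methods are maxima of linear functions, and an average of losses of linear predictions has much more structure.

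In this paper we show that a purely primal black-box method attains the primal-dual rate, up to a factor $T^{o(1)}$, with almost the same cost per step and without any dual storage. Suppose that the losses are $G$-Lipschitz, that a solution lies within distance $D$ of the starting point, and that the data are $K$-sub-Gaussian and include a bias term. We prove that
\[
(GKD/\epsilon)^{1+o(1)}
\]
subgradients and proximal steps suffice for accuracy $\epsilon$. We also prove that every randomized primal-dual method needs $\Omega(GKD/\epsilon)$ products with the data matrix. The upper bound holds as well for arbitrary data with $\|x\|\le K$, with or without a bias term, which is the setting of \citet{yang}. Note that sub-Gaussian examples may have norm of order $K\sqrt d$ and an isotropic covariance, so there is no low-dimensional structure to exploit.

The method smooths the loss by random perturbations and solves the smoothed problem by a recursion of accelerated proximal point loops. The obstacle is sampling noise, which normally restores the $1/\sqrt T$ rate. Three ingredients remove it.
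\begin{enumerate}
\item[(i)] We use Cauchy perturbations and sample their scale by importance sampling. The noise from each kink of the loss is then controlled by the curvature that the same kink contributes, however far away it is.
\item[(ii)] We estimate differences of gradients after magnifying the displacement. This makes the relative error independent of the length of a short step.
\item[(iii)] As a result, a subproblem with condition number $\tau^2$ needs only about $\tau$ samples per gradient. That is what an accelerated method spends on the whole subproblem, so we arrange the recursion to use few gradients per subproblem.
\end{enumerate}

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:not} fixes the setting. Section~\ref{sec:alg} presents the method, its analysis and some extensions. Section~\ref{sec:low} proves the lower bound, and Section~\ref{sec:con} concludes.

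\section{Related Work}\label{sec:rel}

\paragraph{Primal-dual and smoothing methods}
The rate $O(1/T)$ for bilinear structure goes back to \citet{nes05} and \citet{nem04}. \citet{cp} and \citet{yang} obtain it with a general proximal regularizer, and \citet{ox} prove it optimal for general bilinear saddle point problems. \citet{kos25,kos26} reduce the number of matrix-vector products to $\widetilde O(\epsilon^{-2/3})$ under a bound on the Frobenius norm or on the row norms, by storing a low-rank model of the matrix. For isotropic data those norms grow like $\sqrt d$. All these methods need the individual predictions $x_i^\top w$.

\paragraph{Black-box methods}
For general Lipschitz convex functions in high dimension, $\Omega(\epsilon^{-2})$ calls are necessary, even with randomization \citep{ny,ws}. This bound is the usual reason given for opening the black box when training linear predictors \citep[e.g.,][]{swd}. For the strongly convex problem, \citet{szv} and \citet{zsv} show that certain cutting plane methods need $\Omega(1/\epsilon)$ iterations, and the former suggest that this extends to all primal subgradient solvers. Recent work beats $1/\sqrt T$ when the geometries of the domain and of the subgradients do not match \citep{mg,lgd}. Those methods retain all past cuts, and they give no gain when both sets are Euclidean balls, as they can be here. We know of no published dimension-free black-box rate better than $O(1/\sqrt T)$ for our class.

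\paragraph{Randomized smoothing and noise}
Randomized smoothing \citep{dbw} reduces the number of iterations but still uses order $\epsilon^{-2}$ subgradients. \citet{bgm} smooth generalized linear losses without dependence on the dimension, using access to single examples. Acceleration is sensitive to general oracle errors \citep{dgn}. For quadratics it tolerates noise whose covariance is dominated by the Hessian \citep{dfb}, and our estimator is designed to have a nonlinear form of this property.

\paragraph{Tools that we borrow}
Each loop of our method is an inexact accelerated proximal point method \citep{guler,lmh}. Estimating gradients relative to an anchor is the idea of SVRG \citep{jz}, and \citet{resque} use a related idea for smoothed functions. Nesting accelerated loops resembles recursive preconditioning \citep{st}. Lemma~\ref{lem:geo} is a self-concordance estimate in the style of \citet{nn}. The lower bound adapts the conditioning argument of \citet{bhsw}.

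\section{Notations and Definitions}\label{sec:not}

All vector norms are Euclidean. The letters $C$ and $c_0$ denote positive absolute constants, and $C$ may change from line to line. We write $A\lesssim B$ for $A\le CB$. We consider
\begin{equation}\label{eq:prob}
\min_{w\in\R^d}\ \mathcal L(w)=f(w)+R(w),\qquad f(w)=\E\big[\phi(x^\top w)\big].
\end{equation}
The expectation is over pairs $(x,\phi)$, where $\phi:\R\to\R$ is convex and $G$-Lipschitz and incorporates the label. It may be an average over a training set or a population expectation. The regularizer $R$ is closed, proper and convex, and it includes any constraint on $w$. We assume that \eqref{eq:prob} has a solution $w^*$ with $\|w^*\|\le D$.

\begin{definition}
A \emph{black-box method} may request a subgradient of $f$ at any point of $\R^d$, and may compute proximal steps $\arg\min_v\{\frac12\|v-w\|^2+\gamma R(v)\}$. It has no other access to $f$ or $R$.
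\end{definition}

\begin{definition}
The data are \emph{$(\sigma,\eta)$-bounded} if for every unit vector $v$,
\[
\E\big[(x^\top v)^2\,\mathbf 1\{|x^\top v|>\sigma\}\big]\le\eta\,\sigma^2 .
\]
They are \emph{$K$-sub-Gaussian} if $\E\exp((x^\top v)^2/K^2)\le2$ for every unit vector $v$.
\end{definition}

\begin{definition}
A \emph{probe} is a known positive semidefinite matrix $S$ such that $x^\top Sx=1$ for all examples $x$.
\end{definition}

\section{A Recursive Primal Prox Method for Non-Smooth Optimization}\label{sec:alg}

We describe the problems covered, then the method, and then its analysis. Two technical proofs are in the appendix.

\subsection{Losses and Data}\label{sec:ex}

The hinge, generalized hinge, absolute, $\epsilon$-insensitive and quantile losses all have the form \eqref{eq:prob}. The method does not need to know which loss is used. The following data satisfy our assumptions.

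\begin{itemize}
\item \emph{Bounded data.} Let $\|x\|\le B$. Examples with $x=0$ contribute a constant and can be ignored. Replace $x$ by $Bx/\|x\|$ and $\phi(t)$ by $\phi(t\|x\|/B)$. This leaves $f$ unchanged and keeps the losses $G$-Lipschitz. The new data are $(B,0)$-bounded and have the probe $S=I/B^2$.
\item \emph{A bias term or normalized examples.} If the first feature equals $1$, then $S=e_1e_1^\top$ is a probe. If all examples have length $B$, then $S=I/B^2$ is a probe. The size of $B$ plays no role here.
\item \emph{Sub-Gaussian data and samples from them.} These are covered by the next lemma, which is proved in Appendix~\ref{app:tail}.
\end{itemize}

\begin{lemma}\label{lem:tail}
Let $\sigma\ge K$. A $K$-sub-Gaussian distribution is $(\sigma,2e^{-\sigma^2/2K^2})$-bounded. With probability at least $1-\delta$, a training set of $n$ independent draws from it is $(\sigma,\eta)$-bounded with
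\[
\eta=32e^{-\sigma^2/16K^2}+16\,\frac{2d+\ln(1/\delta)}{n}.
\]
\end{lemma}

\subsection{The Proposed Method}

\paragraph{Normalization}
Let the data be $(\sigma,\eta)$-bounded with $\eta\le1$. Put
\[
\kappa=G\sigma D/\epsilon,\qquad N=20\kappa\ln\kappa .
\]
Replace $x$ by $x/\sigma$, $S$ by $\sigma^2S$, $w$ by $Nw/D$, and $\mathcal L$ by $N\mathcal L/(G\sigma D)$. We may then assume that $G=\sigma=1$ and $D=N$, and the target accuracy becomes $20\ln\kappa$.

\paragraph{Cauchy smoothing}
Wherever it exists, the derivative of a convex $1$-Lipschitz function $\phi$ equals a constant plus $\frac12\int\sign(t-y)\,d\phi'(y)$, and $d\phi'$ has mass at most $2$. Hence there are a vector $g_0$ and a measure $\nu$ on pairs $(x,y)$, which we call \emph{kinks}, such that
\[
f(w)=f(0)+g_0^\top w+\int\big(|\rho(w)|-|\rho(0)|\big)\,d\nu,\qquad \rho(w)=x^\top w-y .
\]
The $x$-marginal of $\nu$ is dominated by the distribution of the data. So $\nu$ has mass at most one, and for $\|v\|\le r$ and every set $E$ of kinks,
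\begin{equation}\label{eq:tail}
\nu\{|x^\top v|>r\}\le\eta,\qquad \int_E(x^\top v)^2d\nu\le r^2(\nu(E)+\eta),\qquad \int_E|x^\top v|\,d\nu\le r(\nu(E)+\eta).
\end{equation}
Define
\[
\omega(t)=(1+t^2)^{-1/2},\qquad \psi(t)=\tfrac2\pi\arctan t,\qquad\text{so that }\psi'=\tfrac2\pi\omega^2 .
\]
If $\zeta$ is a standard Cauchy variable, then $\E\sign(t+\zeta)=\psi(t)$. Let $F$ be a convex function with
\[
\nabla F(w)=g_0+\int x\,\psi(\rho(w))\,d\nu .
\]
Both $f$ and $F$ are $\sqrt2$-Lipschitz, and $\nabla F$ is $2$-Lipschitz. We have $|\sign t-\psi(t)|\le\omega(t)$, and the integral of $\omega$ over an interval of length $L$ is at most $2\ln(1+L)$. Jensen's inequality then gives
\begin{equation}\label{eq:bias}
\big|(f-F)(w)-(f-F)(w')\big|\le2\ln\big(1+2\|w-w'\|\big).
\end{equation}

\paragraph{Gradient estimators}
Put $a=1/N$, and let $p_0$ be the density of the absolute value of a standard normal variable. Draw $V>0$ from the density
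\[
\frac{p_0(v)}{Z\,(v+a)},\qquad Z=\int_0^\infty\frac{p_0(v)}{v+a}\,dv\le1+\ln(1+N).
\]
Draw $\xi\sim\mathcal N(0,S)$ independently, and set $g=\xi/V$ and $W=Z(V+a)$. The weight $W$ is the likelihood ratio that restores the law $p_0$, and under that law $x^\top g$ is standard Cauchy for every example $x$. From $m$ fresh copies $(g_i,W_i)$ we form
\begin{align*}
\textsc{Direct}(u)&=\frac{\sum_iW_i\nabla f(u+g_i)}{\sum_iW_i},\\
\textsc{Diff}(c,u)&=\frac1{Am}\sum_iW_i\Big[\nabla f\big(c+A(u-c)+g_i\big)-\nabla f(c+g_i)\Big].
\end{align*}
These estimate $\nabla F(u)$ and $\nabla F(u)-\nabla F(c)$. The number $A\ge1$ is the magnification. By Fubini's theorem, almost surely $\nu\{\rho=0\}=0$ at each query point. There $f$ is differentiable with gradient $g_0+\int x\sign\rho\,d\nu$, so it does not matter how the oracle selects subgradients.

\paragraph{Subproblems}
Fix an integer $J$ with $1\le J\le\frac13\ln\kappa$, and put
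\[
b=(6N)^{1/J}>18,\qquad \lambda_j=b^{2j}/N^2\quad(0\le j\le J).
\]
Thus $\lambda_J=36$, and $\lambda_j<1$ for $j<J$. A \emph{subproblem of level $j$} is a function
\begin{equation}\label{eq:sub}
P(v)=F(v)+q^\top v+\tfrac{\lambda}{2}\|v\|^2+R(v),\qquad\lambda=\lambda_j,
\end{equation}
up to an additive constant. We write $u^\circ$ for its minimizer and $\gap(v)=P(v)-P(u^\circ)$.

Algorithm~\ref{alg} receives a point $c$ and a bound $\mu\ge\gap(c)$, and it reduces the bound by a factor $16$. Its last argument $p$ specifies the subproblem in one of two ways.
\begin{itemize}
\item If $j<J$ and $\mu>\sqrt{\lambda_j}$, the call is \emph{explicit} and $q=p$.
\item Otherwise the call is \emph{anchored} and $q=p-\nabla F(c)$. The method then does not know $q$, but it knows the gradient of the smooth part of $P$ at $c$ exactly.
\end{itemize}

\begin{algorithm}[t]
\caption{$\textsc{Solve}(j,\mu,c,p)$}\label{alg}
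\begin{algorithmic}[1]
\IF{$j=J$}
\STATE \textbf{return} $\arg\min_v\ p^\top v+\frac{\lambda_J}2\|v\|^2+\|v-c\|^2+R(v)$
\ENDIF
\STATE $w_0=z_0=c$,\quad $\Lambda=\lambda_{j+1}-\lambda_j$,\quad $H=\lceil48b\rceil$,\quad $\mu_{\min}=\mu/(1000b)^2$
\FOR{$t=0,\dots,H-1$}
\STATE $\bar w=(1-1/b)w_t+z_t/b$,\quad $u=w_t$,\quad $\mu'=9\mu$
\WHILE{$\mu'>\mu_{\min}$}
\STATE $p'=p-\Lambda\bar w$
\IF{$j+1=J$ or $2\mu'\le\sqrt{\lambda_{j+1}}$}
\STATE add $\textsc{Direct}(u)$ to $p'$ if the present call is explicit, and $\textsc{Diff}(c,u)$ if it is anchored
\ENDIF
\STATE $u=\textsc{Solve}(j+1,2\mu',u,p')$,\quad $\mu'=\mu'/2$
\ENDWHILE
\STATE $w_{t+1}=u$,\quad $z_{t+1}=z_t+b(u-\bar w)$
\ENDFOR
\STATE \textbf{return} $\frac1H\sum_{t=0}^{H-1}w_t$
\end{algorithmic}
\end{algorithm}

Given a failure probability $\delta$, the estimators in a call of level $j$ use
\begin{equation}\label{eq:par}
\beta=\frac{c_1}{b^{2}},\qquad A=\max\Big\{1,\ \beta\sqrt{\frac{\lambda_j}{36\mu}}\Big\},\qquad m=\Big\lceil \frac{C_1b^9\ln^2(N/\delta)}{\sqrt{\lambda_j}}\Big\rceil .
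\end{equation}
Here $c_1$ is a small absolute constant and $C_1$ is a large one, chosen after $c_1$.

\paragraph{The complete method}
Start from $c=\arg\min_v\{R(v)+\frac{\lambda_0}2\|v\|^2\}$ and $\mu=N^2$. While $\mu>1$, replace $c$ by $\textsc{Solve}(0,\mu,c,0)$ and $\mu$ by $\mu/16$. Output $\widehat w=c$.

\subsection{Convergence Analysis}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\kappa=G\sigma D/\epsilon$, let $1\le J\le\frac13\ln\kappa$, and let $\delta\in(0,1)$. Suppose that the data have a probe and are $(\sigma,\eta)$-bounded with $\eta\le c_0(\kappa\ln\kappa)^{-2-2/J}$. Then with probability at least $1-\delta$ the method returns $\widehat w$ with $\mathcal L(\widehat w)-\mathcal L(w^*)\le\epsilon$. It stores $O(J)$ vectors in $\R^d$, and it uses at most
\[
(\kappa\ln\kappa)^{1+10/J}\,(C\ln\kappa)^{J+1}\ln^2(\kappa/\delta)
\]
subgradients and proximal steps.
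\end{theorem}

\begin{remark}\label{rem:J}
For large $\kappa$, the choice $J=\lceil\sqrt{\ln\kappa/\ln\ln\kappa}\,\rceil$ gives
\[
\kappa\cdot\exp\big(O(\sqrt{\ln\kappa\,\ln\ln\kappa})\big)\ln^2(2/\delta)
\]
calls. A constant $J$ gives $O(d)$ memory and an exponent as close to $1$ as desired.
\end{remark}

\begin{corollary}\label{cor}
Fix $\delta$ and let $\kappa_0=GKD/\epsilon\to\infty$. In each of the following cases, $\kappa_0^{1+o(1)}$ subgradients and proximal steps suffice, with memory $O(d\sqrt{\ln\kappa_0})$. The $o(1)$ term depends only on $\kappa_0$ and $\delta$.
\begin{enumerate}
\item[(a)] All examples satisfy $\|x\|\le K$.
\item[(b)] The data are $K$-sub-Gaussian, and they have a bias term or a known common length.
\item[(c)] The training set consists of $n\ge d\kappa_0^{2+\gamma}$ independent draws from a distribution as in (b), for a fixed $\gamma>0$.
\end{enumerate}
\end{corollary}

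\begin{proof}
Take $J$ as in Remark~\ref{rem:J}. In case (a), take $\sigma=K$ and $\eta=0$ as in Section~\ref{sec:ex}. In cases (b) and (c), apply Lemma~\ref{lem:tail} with $\sigma=8K\sqrt{\ln\kappa_0}$. In case (c) the probability is also over the training set.
\end{proof}

We now prove Theorem~\ref{thm:main}, treating first the estimators and then the recursion.

\subsubsection{Analysis of the estimators}

Fix a subproblem \eqref{eq:sub}. For each kink, put
\[
\omega^\circ=\omega(\rho(u^\circ)),\qquad s_v=\omega^\circ\,|x^\top(v-u^\circ)| .
\]
Thus $s_v$ is the change of a prediction relative to its distance from the kink. Since $1/\omega$ is $1$-Lipschitz,
\begin{equation}\label{eq:sc}
\Big|\frac{\omega^\circ}{\omega(t)}-1\Big|\le\omega^\circ\,|t-\rho(u^\circ)|\qquad\text{for all }t .
\end{equation}

\begin{lemma}\label{lem:geo}
If $\gap(v)\le M$, then $\|v-u^\circ\|\le\sqrt{2M/\lambda}$ and $\int\min\{s_v,s_v^2\}\,d\nu\le6M$.
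\end{lemma}

\begin{proof}
Optimality of $u^\circ$ gives
\[
\gap(v)\ge\tfrac\lambda2\|v-u^\circ\|^2+\big[F(v)-F(u^\circ)-\nabla F(u^\circ)^\top(v-u^\circ)\big].
\]
Let $L=|x^\top(v-u^\circ)|$. By \eqref{eq:sc}, each kink contributes to the bracket at least
\[
\frac2\pi\int_0^L\frac{(L-t)(\omega^\circ)^2}{(1+\omega^\circ t)^2}\,dt=\frac2\pi\big(s_v-\ln(1+s_v)\big)\ge\frac16\min\{s_v,s_v^2\}.\qedhere
\]
\end{proof}

The next lemma is the core of the paper. The condition number of $P$ is of order $1/\lambda$. When $M\le\sqrt\lambda$, about $\lambda^{-1/2}$ samples estimate a gradient difference to a small relative error on the whole sublevel set $\{\gap\le M\}$, no matter how small $M$ is.

\begin{lemma}\label{lem:est}
There are absolute constants $\beta_0\le1/16$ and $C_0$ with the following property. Let $N^{-2}\le\lambda\le1$, $0<\beta\le\beta_0$, $\eta\le\beta\lambda$, $M>0$ and $\delta'\in(0,1)$. Let $\gap(c)\le M$ and $\gap(u)\le M$. Put
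\[
r=\sqrt{2M/\lambda},\qquad A=\max\{1,\beta/r\},\qquad \bar M=\min\{M,1\},\qquad\ell=\ln^2\frac N{\beta\delta'},
\]
and suppose that
\begin{equation}\label{eq:m}
m\ge\frac{\ell}{\beta^{3}}\Big(\frac1{\sqrt\lambda}+\frac{\bar M}{\lambda}\Big).
\end{equation}
Let $\err=\textsc{Diff}(c,u)-\nabla F(u)+\nabla F(c)$. Then with probability at least $1-\delta'$,
\begin{equation}\label{eq:est}
|\err^\top(v-u^\circ)|\le C_0\beta\,\big(\gap(v)+M\big)\qquad\text{for all }v .
\end{equation}
If $M\ge\sqrt\lambda$, the same holds for $\err=\textsc{Direct}(u)-\nabla F(u)$.
\end{lemma}

\begin{proof}
It suffices to prove $|\err^\top(v-u^\circ)|\lesssim\beta M$ for all $v$ with $\gap(v)\le M$. Any other $v$ of finite gap can be contracted toward $u^\circ$ by the factor $M/\gap(v)$. We will write $\err=\int x\,e\,d\nu$ and bound the scalar $e$ kink by kink, independently of $v$. By Lemma~\ref{lem:geo}, the points $c,u,v$ are within $r$ of $u^\circ$.

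\emph{Step 1: one kink.}
Fix $x$ and write $\zeta=x^\top g=\gamma/V$, where $\gamma$ is standard normal. Let $I$ be an interval with Cauchy probability $\pi_I$, and suppose that $\omega\le\bar\omega$ on $I$. Put $Y=W\mathbf 1\{\zeta\in I\}$, so that $\E Y=\pi_I$. We have $V=\omega(\zeta)\chi$, where $\chi=\sqrt{V^2+\gamma^2}$. When $V$ has the law $p_0$, the variable $\chi$ is Rayleigh distributed and independent of $\zeta$. Using one factor $W$ to change the law, we get for $k\ge2$
\[
\E Y^k\le\pi_I\,\big(Z(\bar\omega+a)\big)^{k-1}\,\E_{p_0}(1+\chi)^{k-1}\le k!\,\pi_I\,\big(CZ(\bar\omega+a)\big)^{k-1}.
\]
Let $\bar Y_I$ be the mean of the $m$ copies of $Y$. Take $t=C\ln(N/\beta\delta')$ with $C$ large, so that $Zt\lesssim\ell$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:bern}
|\bar Y_I-\pi_I|\lesssim\sqrt{\frac{\ell(\bar\omega+a)\pi_I}{m}}+\frac{\ell(\bar\omega+a)}m .
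\end{equation}

\emph{Step 2: the error of} \textsc{Diff}.
Put $\Delta=x^\top(u-c)$, and let $I$ be the interval between $-\rho(c)$ and $-\rho(c)-A\Delta$. Then $e=e_1+e_2$, where
\[
e_1=\pm\frac2A(\bar Y_I-\pi_I),\qquad e_2=\frac{\psi(\rho(c)+A\Delta)-\psi(\rho(c))}{A}-\big[\psi(\rho(c)+\Delta)-\psi(\rho(c))\big].
\]
Always $|e_2|\le|\Delta|$, and $e_2=0$ if $A=1$.

Let $E_0$ be the random set of kinks for which \eqref{eq:bern} fails with $\bar\omega=\sup_I\omega$. We have $\E\bar Y_I^4\le\E Y^4\lesssim Z^3$. By Cauchy--Schwarz and Fubini, $\E\int_{E_0}e_1^2\,d\nu\lesssim Z^{3/2}e^{-t/2}/A^2$. By Markov's inequality and the choice of $t$, with probability at least $1-\delta'/2$,
\[
\Big(\int_{E_0}e_1^2\,d\nu\Big)^{1/2}\le\frac{\beta^2\lambda}A\le\beta\lambda r .
\]
By \eqref{eq:tail}, this part of the error contributes $O(\beta\lambda r^2)=O(\beta M)$ to $|\err^\top(v-u^\circ)|$. We may therefore set $e_1=0$ on $E_0$ and use \eqref{eq:bern} for all kinks. In particular $|e_1|\lesssim\sqrt{\ell/m}/A\le\beta/A\le r$. We now divide the kinks into three classes.

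\emph{Tail kinks.} These have $|x^\top(c-u^\circ)|>r$ or $|x^\top(u-u^\circ)|>r$. Their mass is at most $2\eta$, and on them $|e|\lesssim r+|\Delta|$. By \eqref{eq:tail} and Cauchy--Schwarz they contribute $O(r^2\eta)=O(\beta M)$.

\emph{Moving kinks.} These are the remaining kinks with $s:=s_c+s_u>1/8$. If $A>1$ there are none, since then $s\le2r<2\beta\le1/8$. If $A=1$, their mass is $O(\bar M)$ by Lemma~\ref{lem:geo}, and $|e|\lesssim\sqrt{\ell/m}\le r$. By \eqref{eq:tail} and \eqref{eq:m}, they contribute at most a constant times
\[
\sqrt{\ell/m}\;r(\bar M+\eta)\le\beta\sqrt{2M\bar M}+r^2\eta\lesssim\beta M .
\]

\emph{Regular kinks.} These are all the others. For them, every point between $\rho(c)$ and $\rho(c)+A\Delta$ is within $1/(4\omega^\circ)$ of $\rho(u^\circ)$. If $A=1$, this follows from $s\le1/8$. If $A>1$, the distance is at most $r+2Ar\le3\beta$. Hence $\omega\le2\omega^\circ$ on $I$ by \eqref{eq:sc}, and $\pi_I\lesssim A\omega^\circ s$. If $A>1$, then $|\psi''|\lesssim\omega^2$ and $A|\Delta|\le2\beta$ give $|e_2|\lesssim\beta\omega^\circ s$. With \eqref{eq:bern},
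\[
|e|\lesssim(\omega^\circ+a)\Big(\sqrt{\frac{\ell s}{Am}}+\frac{\ell}{Am}+\beta s\Big).
\]
Now $1/A=\min\{1,r/\beta\}$ and $\ell/m\le\beta^3\sqrt\lambda$, so $\ell/(Am)\lesssim\beta^2\sqrt{\bar M}$. Therefore
\begin{equation}\label{eq:reg}
|e|\lesssim\beta(\omega^\circ+a)\,h,\qquad h=s+\sqrt{\bar M}\le2 .
\end{equation}
By Lemma~\ref{lem:geo}, the integral of $h^2$ over the regular kinks is $O(M)$. Also $hs_v\le h^2+2\min\{s_v,s_v^2\}$ and $a\le\sqrt\lambda$. So the regular kinks contribute at most a constant times
\[
\beta\int_{\rm regular}\big(hs_v+ah\,|x^\top(v-u^\circ)|\big)\,d\nu\lesssim\beta\big(M+a\sqrt M\,r\big)\lesssim\beta M .
\]

\emph{Step 3: the error of} \textsc{Direct}.
Take $c=u$. Since $M\ge\sqrt\lambda$, we have $r\ge1$ and $A=1$. Let $I$ be the half-line of those $\zeta$ for which $\rho(u)+\zeta$ and $\rho(u)$ have opposite signs, counting $\rho(u)=0$ as positive. Both $\sup_I\omega$ and $\pi_I$ are at most $\omega(\rho(u))$. Let $\bar W$ be the mean weight. Then $e=\pm2(\bar Y_I/\bar W-\pi_I)$.

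By \eqref{eq:bern} for the whole line, $|\bar W-1|\lesssim\sqrt{\ell/m}$ with probability at least $1-\delta'/2$. If $\beta_0$ is small enough this implies $\bar W\ge1/2$, and so
\[
|e|\le4|\bar Y_I-\pi_I|+4\pi_I|\bar W-1| .
\]
Treat $E_0$ as in Step 2. What remains satisfies $|e|\lesssim(\omega(\rho(u))+a)\sqrt{\ell/m}$. This implies the bounds used above for tail and moving kinks. On regular kinks it implies \eqref{eq:reg}, because $\ell/m\le\beta^3\sqrt\lambda\le\beta^2\bar M$.
\end{proof}

\subsubsection{Analysis of the recursion}

Consider a call of level $j<J$ on a subproblem $P$. Its iteration $t$ aims to minimize
\[
Q_t(v)=P(v)+\tfrac\Lambda2\|v-\bar w\|^2,
\]
which is a subproblem of level $j+1$ with linear coefficient $q-\Lambda\bar w$. The following accelerated proximal point estimate is proved in Appendix~\ref{app:outer}.

\begin{lemma}\label{lem:outer}
Let $\gap(c)\le\mu$. Say that iteration $t$ is \emph{accurate} if $Q_t(w_{t+1})\le\min Q_t+\mu_{\min}$. If all iterations before $t$ are accurate, then $Q_t(w_t)-P(u^\circ)\le9\mu$. If all $H$ iterations are accurate, then the output has gap at most $\mu/16$.
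\end{lemma}

We apply Lemma~\ref{lem:est} with $M=18\mu$, which gives the magnification in \eqref{eq:par}. Choose $c_1$ so small that $\beta\le\beta_0$ and $\alpha:=C_0\beta\le10^{-9}b^{-2}$. Say that an estimate \emph{fails} if $\gap(c),\gap(u)\le M$ but \eqref{eq:est} is false.

\begin{lemma}\label{lem:rec}
If $\gap(c)\le\mu$ and no estimate fails, then $\textsc{Solve}(j,\mu,c,p)$ returns a point of gap at most $\mu/16$.
\end{lemma}

\begin{proof}
We use downward induction on $j$. For $j=J$ the call is anchored. It minimizes $P$ with $F(v)$ replaced by $F(c)+\nabla F(c)^\top(v-c)+\|v-c\|^2$. This model lies between $P(v)$ and $P(v)+\|v-c\|^2$. So its minimizer has gap at most $\|u^\circ-c\|^2\le2\mu/36$.

Let $j<J$. Suppose that the iterations before $t$ are accurate, and write $Q=Q_t$ and $Q^*=\min Q$. We show that the inner loop maintains
\begin{equation}\label{eq:inv}
Q(u)-Q^*\le\mu' .
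\end{equation}
Then iteration $t$ is accurate, and Lemma~\ref{lem:outer} completes the proof. That lemma also gives \eqref{eq:inv} at the start of the loop, and it gives $Q^*-P(u^\circ)\le9\mu$. Hence $\gap(v)\le Q(v)-Q^*+9\mu$ for all $v$. In particular, \eqref{eq:inv} implies $\gap(u)\le M$.

Suppose first that the child call is explicit. Then $18\mu\ge2\mu'>b\sqrt{\lambda_j}$, so the present call is explicit too. The child's subproblem is exactly $Q$, and it returns a point within $\mu'/8$ of $Q^*$.

Otherwise the child is anchored at $u$, and its linear coefficient is $p'-\nabla F(u)=q-\Lambda\bar w+\err$. Its subproblem is $\widehat Q(v)=Q(v)+\err^\top(v-u^\circ)$. By \eqref{eq:est}, for all $v$ in the domain of $R$,
\[
|\widehat Q(v)-Q(v)|\le\alpha\big(Q(v)-Q^*\big)+27\alpha\mu\le\alpha\big(Q(v)-Q^*\big)+\mu'/16,
\]
where we used $\mu'>\mu_{\min}$. It follows that $|\min\widehat Q-Q^*|\le\mu'/16$ and $\widehat Q(u)-\min\widehat Q\le2\mu'$. By induction, the child returns $u^+$ with $\widehat Q(u^+)\le\min\widehat Q+\mu'/8$. Therefore $(1-\alpha)(Q(u^+)-Q^*)\le\mu'/4$, which gives \eqref{eq:inv} with $\mu'/2$.
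\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Cost.} There are $O(\ln N)$ calls of level $0$, and each call has at most $Cb\ln b$ children. So there are at most $(C\ln N)^{j+1}b^j$ calls of level $j$. A call of level $j<J$ computes at most one estimate per child. Each estimate takes at most $2m\lesssim Nb^{9-j}\ln^2(N/\delta)$ subgradients. Summing over $j<J$ gives at most
\[
Nb^{10}(C\ln N)^{J+1}\ln^2(N/\delta)
\]
subgradients. This also bounds the number of calls of level $J$, each of which is one proximal step. Only one call per level is active at a time, and each stores $O(1)$ vectors.

\emph{Failure probability.} Since $b>18$, the number of estimates is at most $C(Cb\ln b)^J\ln N\le N^{C}$. Take $\delta'=\delta N^{-C}$, so that $\ell\lesssim\ln^2(N/\delta)$. We check the hypotheses of Lemma~\ref{lem:est}.
\begin{itemize}
\item If $c_0$ is small enough, the assumption on $\eta$ gives $\eta\le\beta\lambda_0\le\beta\lambda_j$.
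\item \textsc{Direct} is used only in explicit calls, where $M\ge\mu>\sqrt{\lambda_j}$.
\item An estimate is computed only if $j+1=J$ or $2\mu_{\min}<b\sqrt{\lambda_j}$. In the first case $1/\sqrt{\lambda_j}=b/6$, and in the second $M\lesssim b^3\sqrt{\lambda_j}$. In both cases $\bar M/\lambda_j\lesssim b^3/\sqrt{\lambda_j}$, so \eqref{eq:par} implies \eqref{eq:m}.
\end{itemize}
Each estimate uses fresh samples, so it fails with probability at most $\delta'$ given the past. Thus no estimate fails with probability at least $1-\delta$.

\emph{Accuracy.} The calls of level $0$ are explicit, with $P=F+R+\|\cdot\|^2/(2N^2)$. The initial gap is at most $1/\lambda_0=N^2$, because $F$ is $\sqrt2$-Lipschitz. By Lemma~\ref{lem:rec}, $P(\widehat w)\le P(w^*)+1$. Write $\|\widehat w\|=\tau N$. Then \eqref{eq:bias} gives
\[
\mathcal L(\widehat w)-\mathcal L(w^*)\le\frac32-\frac{\tau^2}2+2\ln\big(1+2N(1+\tau)\big)\le4+2\ln(1+2N)\le20\ln\kappa .
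\]
This is accuracy $\epsilon$ in the original units.
\end{proof}

\subsection{Implementation Issues}

The method needs $G$, $\sigma$, $D$ and the probe. It does not need $n$ or any value of $f$. The estimators are running sums. For the probes of Section~\ref{sec:ex}, each subgradient is accompanied by $O(d)$ arithmetic operations and draws from fixed one-dimensional distributions. We count exact real operations. The query points may lie far outside the domain of $R$, which is permitted because a loss of the form \eqref{eq:prob} is defined everywhere. The constants are large, and we make no claim about practical speed.

\subsection{Extensions and Discussion}

\paragraph{Comparison with Pegasos}
Let $R(w)=\frac\lambda2\|w\|^2$ and $\|x\|\le B$. The point $0$ has error at most $G^2B^2/\lambda$. A point with error at most $\Delta$ is within $\sqrt{2\Delta/\lambda}$ of $w^*$. Moving the origin to that point, Theorem~\ref{thm:main} halves the error with $\kappa=O(GB/\sqrt{\lambda\Delta})$. Summing over the restarts, accuracy $\epsilon$ takes
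\[
\big(GB/\sqrt{\lambda\epsilon}\big)^{1+o(1)}
\]
subgradients. Full-gradient Pegasos \citep{pegasos} and the bundle methods studied by \citet{szv} use the same oracle and guarantee about $G^2B^2/(\lambda\epsilon)$. Thus, for support vector machines, the lower bound suggested by \citet{szv} does not hold for randomized primal solvers, even those with nearly linear memory.

\paragraph{Vector-valued outputs}
The $\ell_2$ loss $\|\mathbf W^\top x-\mathbf y\|$ with $k$ outputs, which \citet{yang} also consider, is covered with no dependence on $k$. Let $u$ be uniform on the sphere of radius $\sqrt k$. The loss equals $c_k\E_u|u^\top(\mathbf W^\top x-\mathbf y)|$ with $c_k\le\sqrt{\pi/2}$. This has the form \eqref{eq:prob} with features $xu^\top$. After rescaling $x$ to length $B$, these features have a common length and are $O(B)$-sub-Gaussian. Corollary~\ref{cor}(b) gives $(BD/\epsilon)^{1+o(1)}$ calls.

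\section{A Matching Lower Bound}\label{sec:low}

Let $X$ be the matrix whose rows are the examples. A \emph{matrix-vector method} knows the losses, the labels and $R$. It may compute $T$ products $Xw$ and $T$ products $X^\top\alpha$, adaptively and in any order, with unlimited memory and computation. This class contains Pdprox. It also contains every black-box method, since a subgradient costs one product of each kind.

\begin{theorem}\label{thm:low}
For every large $k$ there is a family of problems \eqref{eq:prob} with the absolute loss, a bias term, $K$-sub-Gaussian data and $GKD/\epsilon\le Ck$, which has the following property. Any randomized matrix-vector method that reaches accuracy $\epsilon$ with probability at least $1/2$ on each problem needs $T>k/5$.
\end{theorem}

\begin{proof}
\emph{The problems.} Let $\Gamma\in\R^{k\times k}$ and $y\in\R^k$ have independent standard normal entries. For each $s\in\{\pm1\}^k$ take the example $(1,\Gamma^\top s)$ with label $s^\top y$. Let $R$ force the bias weight to be $0$ and the remaining weights to satisfy $\|w\|\le D=10\sqrt k$. On this set, Khintchine's inequality gives $f(w)\ge\|\Gamma w-y\|/\sqrt2$.

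For fixed $y$, the norm $\|\Gamma^{-1}y\|$ is distributed as $\|y\|/|\gamma|$ with $\gamma$ standard normal. Indeed, by rotation invariance we may take $y$ parallel to $e_1$, and $1/\|\Gamma^{-1}e_1\|$ is the distance from the first row to the span of the others. So with probability at least $0.9$ we have $\|\Gamma^{-1}y\|\le D$ and $\|\Gamma\|_{\rm op}\le3\sqrt k$. These problems form our family. They have optimal value $0$ and $K\lesssim\sqrt k$.

Put $\theta=1/100$ and $\epsilon=\theta/\sqrt2$. Let $\mathcal E$ be the event that the output satisfies $\|\widehat w\|\le D$ and $\|\Gamma\widehat w-y\|\le\theta$. A successful method has $\Pr(\mathcal E)\ge0.45$. We show that $T\le k/5$ implies $\Pr(\mathcal E)\le0.2$.

\emph{Conditioning.} Reveal $y$. A product with $X$ or $X^\top$ can be computed from one product with $\Gamma$ or $\Gamma^\top$. At the end, also reveal $\Gamma\widehat w$, and reveal $\Gamma^\top\Gamma u$ for every $u$ that was multiplied by $\Gamma$. Let $\mathcal U$ and $\mathcal V$ be the spans of the vectors multiplied by $\Gamma$ and by $\Gamma^\top$. Then $\Gamma\mathcal U\subseteq\mathcal V$ and $\dim\mathcal V\le2T+1\le k/2$. The history determines $\mathcal E$. By Gaussian conditioning applied one query at a time, the block of $\Gamma$ from $\mathcal U^\perp$ to $\mathcal V^\perp$ is standard Gaussian given the history.

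The history also determines $\mathcal Z=\{v:\Gamma v\perp\mathcal V\}$, which has the same dimension as $\mathcal V^\perp$. On $\mathcal Z$, the map $\Gamma$ is the projection onto $\mathcal U^\perp$ followed by that Gaussian block. The projection is injective on $\mathcal Z$ because $\Gamma$ is invertible.

\emph{A test vector.} Let $z$ be an independent standard normal vector, and put $h=\Gamma^{-\top}z$. Define
\[
\mathcal B=\big\{\|h\|\ge2D/\theta\ \text{ and }\ |h^\top y|\le2\theta\|h\|\big\}.
\]
The vector $y$ is independent of $h$, and $\|h\|$ is distributed as $\|z\|/|\gamma|$. Hence
\begin{equation}\label{eq:up}
\Pr(\mathcal B)\le\frac{\theta\sqrt k}{2D}\cdot2\theta=\frac{\theta^2}{10}.
\end{equation}

Now fix a history in $\mathcal E$, and let $z'$ be the projection of $z$ onto $\mathcal Z$. With probability at least $1/2$ we have $\|z'\|\ge\sqrt k/2$ and $|z^\top\widehat w|\le2D$. Fix such a $z$, and put $v_1=z'/\|z'\|$ and $\mathcal Z_1=\mathcal Z\cap v_1^\perp$. Since $h^\top\Gamma v=z^\top v$, the vector $h$ is orthogonal to $\Gamma\mathcal Z_1$, and $h^\top\Gamma v_1=\|z'\|$. Thus
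\[
\|h\|\ge\|z'\|/\dist(\Gamma v_1,\Gamma\mathcal Z_1).
\]
The space $\Gamma\mathcal Z_1$ is a hyperplane of $\mathcal V^\perp$. So the distance is distributed as $\tau|\gamma|$, where $\tau\le1$ is the distance between the projections of $v_1$ and $\mathcal Z_1$ onto $\mathcal U^\perp$. It follows that $\|h\|\ge2D/\theta$ with conditional probability at least $\Pr(|\gamma|\le\theta/40)\ge\theta/100$. In that case
\[
|h^\top y|\le|h^\top(y-\Gamma\widehat w)|+|z^\top\widehat w|\le\theta\|h\|+2D\le2\theta\|h\|,
\]
so $\mathcal B$ holds. Therefore $\Pr(\mathcal B)\ge\Pr(\mathcal E)\,\theta/200$. With \eqref{eq:up}, this gives $\Pr(\mathcal E)\le20\theta=0.2$.
\end{proof}

\section{Conclusions}\label{sec:con}

On sub-Gaussian data with a bias term, training a linear predictor with a Lipschitz convex loss has complexity $(GKD/\epsilon)^{1+o(1)}$. This holds both for black-box subgradients and for products with the data matrix, and nearly linear memory suffices. Dual variables can therefore save at most a subpolynomial factor on this class. On arbitrary bounded data, the same method recovers the $O(1/T)$ guarantee of Pdprox up to such a factor; our lower bound does not apply to that smaller class.

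Two questions remain. We do not know whether the subpolynomial factor can be removed. We also do not know whether our tail condition can be replaced by a bound on second moments alone, which is all that primal-dual methods require.

\appendix

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

Let $U=|x^\top v|/K$ for a unit vector $v$. Since $U^2\le e^{U^2/2}$, we have $U^2\mathbf 1\{U>\sigma/K\}\le e^{-\sigma^2/2K^2}e^{U^2}$. Taking expectations proves the first claim.

For the second claim, note that $t^2\mathbf 1\{|t|>\sigma\}\le4(|t|-\sigma/2)_+^2$, and that the right side is convex in $t$. Let $\mathcal M$ be a $\frac12$-net of the unit sphere with at most $5^d$ points. The unit ball lies in the convex hull of $2\mathcal M$. Hence, for every unit vector, the empirical tail moment is at most
\[
\max_{v\in\mathcal M}\ \frac{16}n\sum_{i=1}^n\big(|x_i^\top v|-\sigma/4\big)_+^2 .
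\]
If $|t|\ge\sigma/4$, then $(|t|-\sigma/4)^2\le t^2-\sigma^2/16$. So for fixed $v\in\mathcal M$,
\[
\E\exp\big((|x^\top v|-\sigma/4)_+^2/K^2\big)\le1+2e^{-\sigma^2/16K^2}.
\]
By Chernoff's bound and a union bound, with probability at least $1-\delta$ the maximum above is at most $16K^2\big(2e^{-\sigma^2/16K^2}+(d\ln5+\ln(1/\delta))/n\big)$. Since $K\le\sigma$, the claim follows.\qed

\section{Proof of Lemma~\ref{lem:outer}}\label{app:outer}

Write $\lambda=\lambda_j$, and note that $\Lambda/b^2\le\lambda$. Define
\[
\Theta_t=\frac{\Lambda}{2b^2}\|z_t-u^\circ\|^2,\qquad\Phi_t=\gap(w_t)+\Theta_t .
\]
Strong convexity gives $\Phi_0\le2\mu$.

Suppose that iteration $t$ is accurate and $\Phi_t\le3\mu$. Let $\tilde w$ minimize $Q_t$, and put $v=(1-1/b)w_t+u^\circ/b$. Then $v-\bar w=(u^\circ-z_t)/b$ and $v-w_{t+1}=(u^\circ-z_{t+1})/b$. Put $\tilde\Theta=\frac\Lambda2\|v-\tilde w\|^2$. Strong convexity of $Q_t$ and convexity of $P$ give
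\[
\big(Q_t(\tilde w)-P(u^\circ)\big)+\tilde\Theta\le Q_t(v)-P(u^\circ)\le(1-1/b)\gap(w_t)+\Theta_t .
\]
In particular $\tilde\Theta\le3\mu$. Accuracy gives $\gap(w_{t+1})\le Q_t(\tilde w)-P(u^\circ)+\mu_{\min}$. It also gives $\frac\Lambda2\|w_{t+1}-\tilde w\|^2\le\mu_{\min}$, and so $\Theta_{t+1}^{1/2}\le\tilde\Theta^{1/2}+\mu_{\min}^{1/2}$. Combining these bounds,
\[
\Phi_{t+1}\le\Phi_t-\frac{\gap(w_t)}b+2\mu_{\min}+2\sqrt{3\mu\,\mu_{\min}}\le\Phi_t-\frac{\gap(w_t)}b+\frac{\mu}{250b}.
\]
Since $H\le49b$, induction shows that $\Phi_t\le3\mu$ whenever the earlier iterations are accurate. In that case
\[
Q_t(w_t)-P(u^\circ)=\gap(w_t)+\frac{\Lambda}{2b^2}\|z_t-w_t\|^2\le\gap(w_t)+2\Theta_t+\lambda\|w_t-u^\circ\|^2\le3\Phi_t\le9\mu .
\]
If all iterations are accurate, summing the recursion gives $\sum_{t<H}\gap(w_t)\le3b\mu$. By convexity, the output has gap at most $3b\mu/H\le\mu/16$.\qed

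\end{document}
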